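# A short proof of weak convergence for inertial self-adaptive algorithms for the split common null-point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Promkam, Sunthrayuth, Kesornprom and Tanprayoon proved that two inertial self-adaptive algorithms converge weakly to a solution of a consistent split common null-point problem. The iterates lie in a $p$-uniformly convex, uniformly smooth Banach space whose duality mapping is weakly sequentially continuous. We give one short proof of both theorems, for the full range of parameters. It rests on two elementary lemmas, one on the Bregman distance and one on real sequences, both proved here. The proof also shows that, under the same assumptions on the spaces and the other parameters, the second algorithm needs no summability condition on its inertial terms.

**Mathematics Subject Classification:** 47H05; 47J25

**Keywords:** Split common null-point problem; Bregman distance; Inertial algorithm; Self-adaptive step size; Weak convergence

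## 1 Introduction

Let $E$ and $F$ be real Banach spaces, let $A:E\to2^{E^*}$ and $B:F\to 2^{F^*}$ be maximal monotone, and let $T:E\to F$ be bounded and linear. The *split common null-point problem* asks for a point of

$$\Omega:=\{v\in E:\ 0\in Av,\ \ 0\in B(Tv)\}. \tag{1.1}$$

When $A$ and $B$ are normal cone operators, this is the split feasibility problem.

In Hilbert spaces, Byrne et al. [5] studied the iteration

$$x_{n+1}=R_\tau\big(x_n-\gamma T^*(I-Q_\tau)Tx_n\big), \tag{1.2}$$

where $R_\tau$ and $Q_\tau$ are the resolvents of $A$ and $B$. It converges weakly if $\Omega\ne\emptyset$ and $0<\gamma<2/\|T\|^2$. For split feasibility, López et al. [11] found step sizes that do not involve $\|T\|$. Tang [15] combined such step sizes with the inertial extrapolation $x_n+\theta_n(x_n-x_{n-1})$ of Alvarez and Attouch [2], with $E$ still a Hilbert space.

In 2023, Promkam et al. [13] treated $p$-uniformly convex and uniformly smooth spaces $E$. They extrapolate in the dual space,

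$$Ju_n=Jx_n+\theta_n(Jx_n-Jx_{n-1}), \tag{1.3}$$

where $J$ is the generalized duality mapping. In this notation their first algorithm has $\theta_n\ge0$ and their second has $\theta_n\le0$. Their main results [13, Theorems 3.6 and 3.9] state that each algorithm converges weakly to a point of $\Omega$, provided that $\Omega\neq\emptyset$, that $J$ is weakly sequentially continuous, and that the parameters obey the conditions recalled in Sect. 3. The proofs in [13] are the only ones we know.

This note keeps the classical plan of a Fejér-type estimate followed by Opial's argument, and simplifies it in three places.

1. A single Young-type inequality controls the forward and backward steps together. It also converts Bregman estimates into norm estimates. The intermediate forward iterate is never estimated.
2. Inertia and relaxation are both affine combinations in $E^*$, so one exact identity handles both. The identity also supplies the term that forces $u_n-x_n\to0$.
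3. One lemma on real sequences covers positive inertia, negative inertia and the step sizes. The second algorithm therefore needs no separate proof, and no summability condition on its inertial terms.

Several of these ideas have precedents. The closest is the work of Combettes and Glaudin [7], who unify averaging and inertia in Hilbert spaces through an identity for affine combinations. Their summability condition likewise involves only the extrapolating terms. The Bregman form of the identity appears, in finite dimensions, in Tam and Uteda [14, Proposition 2.1(c)]. Bùi and Combettes [4, Proposition 2.5 and Theorem 2.8] estimate a Bregman forward-backward step as a whole, and use the same Bregman version of Opial's argument [12] as we do. Step sizes that may grow by a summable amount occur in Liu and Yang [10], and our argument for their convergence follows [13].

Section 2 proves the two lemmas, Sect. 3 proves the convergence theorem, and Sect. 4 compares the proof with the original one.

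## 2 Preliminaries

Fix $1<q\le2\le p<\infty$ with $\frac1p+\frac1q=1$. We write $\rightharpoonup$ for weak convergence and $[t]_+=\max\{t,0\}$.

Let $X$ be a reflexive, smooth and strictly convex Banach space. Its *generalized duality mapping* $J_p^X:X\to X^*$ is the bijection determined by

$$\langle x,J_p^Xx\rangle=\|x\|^p=\|J_p^Xx\|^q .$$

Its inverse is $J_q^{X^*}$ (see [6]). It is *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $J_p^Xx_n\rightharpoonup J_p^Xx$.

From now on, $F$ is such a space, and $E$ is uniformly smooth and $p$-uniformly convex. The last condition means that the modulus of convexity $\delta_E(\epsilon)$ is at least a positive multiple of $\epsilon^p$. Write $J=J_p^E$. We use three standard facts.

**(F1)** Since $E$ is uniformly smooth, $J$ is norm-to-norm uniformly continuous on bounded sets [6].

**(F2)** The space $E^*$ is $q$-uniformly smooth, so by Xu [16] there is $\kappa_q>0$ such that, with $c:=\kappa_q/q$,

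$$\tfrac1q\|Jy+\xi\|^q\le\tfrac1q\|Jy\|^q+\langle y,\xi\rangle+c\|\xi\|^q\qquad(y\in E,\ \xi\in E^*). \tag{2.1}$$

**(F3)** For maximal monotone $A$, $B$ and $\lambda>0$, the *resolvent* $R_\lambda=(J+\lambda A)^{-1}J$ and the *metric resolvent* $Q_\lambda=(I+\lambda (J_p^F)^{-1}B)^{-1}$ are single valued and everywhere defined (see [3, 6]). By their definitions,

$$\lambda^{-1}(Jx-JR_\lambda x)\in A(R_\lambda x),\qquad \lambda^{1-p}J_p^F(y-Q_\lambda y)\in B(Q_\lambda y). \tag{2.2}$$

Facts (F2) and (F3) are needed even to state the algorithms, which involve $\kappa_q$, $R_\lambda$ and $Q_\lambda$. In [13] the second inclusion is written with $\lambda^{-1}$ in place of $\lambda^{1-p}$. This is a change of parameter that preserves condition (C2) below, so our results hold under either convention.

For a maximal monotone operator $M$ we have

$$m_k\in Mz_k,\quad z_k\rightharpoonup z,\quad \|m_k\|\to0\quad\Longrightarrow\quad 0\in Mz. \tag{2.3}$$

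Indeed, for $s^*\in Ms$, the inequality $\langle s-z_k,s^*-m_k\rangle\ge0$ becomes $\langle s-z,s^*\rangle\ge0$ in the limit, and maximality applies.

The *Bregman distance* on $E$ is

$$D(x,y)=\tfrac1p\|x\|^p-\langle x,Jy\rangle+\tfrac1q\|Jy\|^q .$$

It is nonnegative by Young's inequality, and $D(x,x)=0$. Expanding the definition gives the three-point identity

$$D(v,x)-D(u,x)=D(v,u)+\langle u-v,Jx-Ju\rangle. \tag{2.4}$$

**Lemma 2.1** *Let $u,v,x,y\in E$ and $\xi\in E^*$. Then*

$$\langle x-y,\xi\rangle-c\|\xi\|^q\le D(x,y)\le c\|Jx-Jy\|^q. \tag{2.5}$$

*If $Ju=(1-t)Jx+tJy$ with $t\in\mathbb R$, then*

$$D(v,u)=(1-t)\big[D(v,x)-D(u,x)\big]+t\big[D(v,y)-D(u,y)\big]. \tag{2.6}$$

*Proof.* By Young's inequality, the left side of (2.1) is at least $\langle x,Jy+\xi\rangle-\frac1p\|x\|^p$. Rearranging gives the lower bound in (2.5). With $\xi=Jx-Jy$, inequality (2.1) reads $D(y,x)\le c\|Jx-Jy\|^q$, which is the upper bound with $x$ and $y$ exchanged.

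For (2.6), write (2.4) at $x$ and at $y$, and add with weights $1-t$ and $t$. The pairings cancel. $\square$

Taking the supremum over $\|\xi\|=t$ in (2.5) gives

$$\|x-y\|\le t^{-1}D(x,y)+c\,t^{q-1}\qquad\text{for all }t>0. \tag{2.7}$$

Thus $\|x_n-y_n\|$ is bounded if $D(x_n,y_n)$ is bounded, and tends to $0$ if $D(x_n,y_n)$ does.

For $a=0$, the next lemma is due to Alvarez and Attouch [2] (see also [1]). For $b=0$, it is a result of the kind used for mean value iterations [8]. One telescoping term lets the usual proof of the first case cover both.

**Lemma 2.2** *Let $a,b\ge0$ with $a+b<1$, and let $\theta_n\in[-a,b]$. Suppose that $\varphi_n,\delta_n,\varepsilon_n\ge0$, that $\sum\varepsilon_n<\infty$, and that for all large $n$*

$$\varphi_{n+1}+\delta_n\le\varphi_n+\theta_n(\varphi_n-\varphi_{n-1})+\varepsilon_n. \tag{2.8}$$

*Then $\{\varphi_n\}$ converges and $\delta_n\to0$.*

*Proof.* Shift the indices so that (2.8) holds for $n\ge1$. Put $\Delta_n=\varphi_n-\varphi_{n-1}$ and $S_N=\sum_{n=1}^N[\Delta_n]_+$. Since $0\le\theta_n+a\le a+b$,

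$$\Delta_{n+1}\le(a+b)[\Delta_n]_+-a\Delta_n+\varepsilon_n .$$

The right side is nonnegative, so it also bounds $[\Delta_{n+1}]_+$. Summing over $n\le N$ gives

$$S_N\le S_{N+1}\le[\Delta_1]_++(a+b)S_N+a\varphi_0+\sum_{n=1}^\infty\varepsilon_n .$$

As $a+b<1$, the nondecreasing sequence $\{S_N\}$ is bounded. The sequence $\{\varphi_N-S_N\}$ is then nonincreasing and bounded below. Both converge, and hence so does $\{\varphi_N\}$. Now (2.8) forces $\delta_n\to0$. $\square$

## 3 Main results

The assumptions on the problem are these.

- **(A1)** $E$ is $p$-uniformly convex and uniformly smooth, and $F$ is reflexive, smooth and strictly convex.
- **(A2)** $A$ and $B$ are maximal monotone, and $T\neq0$ is bounded and linear.
- **(A3)** $\Omega\ne\emptyset$.

Assumption (A1) includes the uniformly convex and smooth spaces $F$ of [13]. By letting $\theta_n$ have either sign, we can write both algorithms of [13] as one.

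**Algorithm 1**

**Step 0.** Take $x_0,x_1\in E$, $\tau_1>0$, $\mu\in(0,q/\kappa_q)$ and a summable sequence $\{s_n\}\subset[0,\infty)$.

**Step 1.** For $n\ge1$, define $u_n,w_n,g_n,z_n$ and $x_{n+1}$ by

$$\begin{cases}
Ju_n=Jx_n+\theta_n(Jx_n-Jx_{n-1}),\\
w_n=(I-Q_{\mu_n})Tu_n,\qquad g_n=T^*J_p^Fw_n,\\
z_n=R_{\tau_n}J^{-1}(Ju_n-\tau_ng_n),\\
Jx_{n+1}=(1-\alpha_n)Ju_n+\alpha_nJz_n .
\end{cases} \tag{3.1}$$

**Step 2.** Reading the first entry as $+\infty$ when $g_n=0$, set

$$\tau_{n+1}=\min\left\{\left(\frac{\mu\|w_n\|^p}{\|g_n\|^q}\right)^{\frac1{q-1}},\ \tau_n+s_n\right\}. \tag{3.2}$$

The parameters are subject to three conditions.

- **(C1)** $\alpha_n\in(0,1]$ and $\liminf\alpha_n>0$.
- **(C2)** $\mu_n>0$ and $\liminf\mu_n>0$.
- **(C3)** $\theta_n\in[-a,b]$ for fixed $a,b\ge0$ with $a+b<1$, and $\sum[\theta_n]_+\|Jx_n-Jx_{n-1}\|^q<\infty$.

**Lemma 3.1** *Assume (A1)–(A3), and put $r_n=D(z_n,u_n)+\tau_n\|w_n\|^p$. Then $\{\tau_n\}$ has a positive limit, and there is $\rho\in(0,1)$ such that, for all large $n$ and all $v\in\Omega$,*

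$$D(v,z_n)\le D(v,u_n)-(1-\rho)r_n. \tag{3.3}$$

*Proof.* Since $\|g_n\|^q\le\|T\|^q\|w_n\|^p$, induction gives $\tau_n\ge\min\{\tau_1,(\mu/\|T\|^q)^{1/(q-1)}\}$. Since $\tau_{n+1}\le\tau_n+s_n$, Lemma 2.2 with $a=b=0$ shows that $\{\tau_n\}$ converges. In particular, $\tau_n/\tau_{n+1}\to1$.

As $c\mu<1$, we can fix $\rho\in(0,1)$ with $c\mu<\rho^q$. By (3.2), for all large $n$,

$$c\left\|\frac{\tau_ng_n}{\rho}\right\|^q\le\frac{c\mu}{\rho^q}\left(\frac{\tau_n}{\tau_{n+1}}\right)^{q-1}\tau_n\|w_n\|^p\le\tau_n\|w_n\|^p. \tag{3.4}$$

By (2.2),

$$\tau_n^{-1}(Ju_n-Jz_n)-g_n\in Az_n,\qquad \mu_n^{1-p}J_p^Fw_n\in B(Tu_n-w_n). \tag{3.5}$$

Since $0\in Av$ and $0\in B(Tv)$, monotonicity gives

$$\langle z_n-v,Ju_n-Jz_n\rangle\ge\tau_n\langle z_n-v,g_n\rangle,\qquad\langle u_n-v,g_n\rangle\ge\|w_n\|^p .$$

Hence, by (2.4),

$$D(v,u_n)-D(v,z_n)=D(z_n,u_n)+\langle z_n-v,Ju_n-Jz_n\rangle\ge r_n-\tau_n\langle u_n-z_n,g_n\rangle .$$

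Finally, apply the lower bound in (2.5) to $D(z_n,u_n)$ with $\xi=-\tau_ng_n/\rho$. Together with (3.4), it gives $\tau_n\langle u_n-z_n,g_n\rangle\le\rho r_n$. $\square$

**Theorem 3.2** *Assume (A1)–(A3) and (C1)–(C3). Then the sequence $\{x_n\}$ of Algorithm 1 is bounded, and all its weak sequential cluster points lie in $\Omega$. If $J$ is also weakly sequentially continuous, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* **The basic estimate.** Fix $v\in\Omega$ and put $\varphi_n=D(v,x_n)$. Apply (2.6) to the last line of (3.1) with $t=\alpha_n$, drop the nonpositive terms, and use (3.3). For large $n$ this gives

$$\varphi_{n+1}\le(1-\alpha_n)D(v,u_n)+\alpha_nD(v,z_n)\le D(v,u_n)-(1-\rho)\alpha_nr_n .$$

Applying (2.6) to the first line of (3.1) with $t=-\theta_n$ gives

$$D(v,u_n)=\varphi_n+\theta_n(\varphi_n-\varphi_{n-1})-(1+\theta_n)D(u_n,x_n)+\theta_nD(u_n,x_{n-1}).$$

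We have $Ju_n-Jx_{n-1}=(1+\theta_n)(Jx_n-Jx_{n-1})$ and $(1+\theta_n)^q\le4$. So by (2.5) the last term is at most

$$\varepsilon_n:=4c\,[\theta_n]_+\|Jx_n-Jx_{n-1}\|^q,$$

which is summable by (C3). Thus (2.8) holds with

$$\delta_n:=(1+\theta_n)D(u_n,x_n)+(1-\rho)\alpha_nr_n .$$

By Lemma 2.2, $\{D(v,x_n)\}$ converges for every $v\in\Omega$, and $\delta_n\to0$. The factors $1+\theta_n$, $\alpha_n$ and $\tau_n$ are bounded away from zero. By (2.7), $\{x_n\}$ is therefore bounded and

$$\|u_n-x_n\|\to0,\qquad\|z_n-u_n\|\to0,\qquad\|w_n\|\to0. \tag{3.6}$$

**Cluster points.** Let $x_{n_k}\rightharpoonup x$. By (3.6), $z_{n_k}\rightharpoonup x$ and $Tu_{n_k}-w_{n_k}\rightharpoonup Tx$. Both left sides in (3.5) tend to $0$ in norm, by (3.6), (F1), (C2) and $\inf\tau_n>0$. Now (2.3) gives $0\in Ax$ and $0\in B(Tx)$, so $x\in\Omega$.

**Uniqueness.** Suppose that $J$ is weakly sequentially continuous, and let $v,v'$ be weak sequential cluster points. Both lie in $\Omega$, so

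$$D(v,x_n)-D(v',x_n)=D(v,v')+\langle v'-v,Jx_n-Jv'\rangle$$

has a limit $\ell$. Along a subsequence converging weakly to $v'$ we find $\ell=D(v,v')\ge0$. By symmetry, $-\ell=D(v',v)\ge0$. Hence $D(v,v')=0$, and $v=v'$ by (2.7). A bounded sequence in a reflexive space with only one weak sequential cluster point converges weakly to it. $\square$

The two theorems of Promkam et al. are special cases.

**Corollary 3.3** ([13, Theorems 3.6 and 3.9]) *Assume (A1)–(A3), (C1) and (C2), and let $J$ be weakly sequentially continuous. Let $\beta\in(0,1)$, let $\{\beta_n\}\subset(0,\infty)$ be summable, and suppose that one of the following holds:*

*(i) for all $n$, $\ 0\le\theta_n\le\beta$ and $\theta_n\max\{\|Jx_n-Jx_{n-1}\|^q,\,D(x_n,x_{n-1})\}\le\beta_n$;*

*(ii) for all $n$, $\ -\beta\le\theta_n\le0$ and $|\theta_n|\,\|Jx_n-Jx_{n-1}\|\le\beta_n$.*

*Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

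*Proof.* Condition (C3) holds with $(a,b)=(0,\beta)$ in case (i), and with $(a,b)=(\beta,0)$ in case (ii). $\square$

*Remark 3.4* Case (i) is exactly Algorithm 1 of [13]. Case (ii) is exactly Algorithm 2 of [13], whose inertial parameter is our $-\theta_n$. The bound on $\theta_nD(x_n,x_{n-1})$ in (i) was not used. In (ii) the series in (C3) vanishes, so the bound by $\beta_n$ can be dropped altogether. For example, any constant $\theta_n\equiv\theta\in(-1,0]$ is allowed.

*Remark 3.5* Let $A$ and $B$ be the normal cone operators of closed convex sets $C\subset E$ and $K\subset F$ with $C\cap T^{-1}(K)\ne\emptyset$. Then $R_\lambda$ is the Bregman projection onto $C$, and $Q_\lambda$ is the metric projection onto $K$. Corollary 3.3 thus contains the split feasibility results [13, Corollaries 3.10 and 3.11].

## 4 Conclusions

Both weak-convergence theorems of [13] follow, under their original hypotheses, from the descent estimate (3.3), the identity (2.6) and Lemma 2.2. Beyond basic Banach space theory, only (F1)–(F3) are quoted. The table shows what replaces each part of the original argument. Numbers in its left column refer to [13].

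| In [13] | Here |
|---|---|
| Forward estimate (3.6)–(3.9) and quoted resolvent inequality (2.7) | One estimate, (3.3) |
| Quoted lower bound (2.4) for the Bregman distance | Immediate from (2.5) |
| Separate treatment of inertia (3.10)–(3.12), relaxation (3.13) and relaxed inertia (3.25) | One identity, (2.6) |
| Two quoted sequence lemmas, 2.5 and 2.6 | Lemma 2.2, with proof |
| Chain of limits (3.16)–(3.20), using uniform continuity of both $J$ and $J^{-1}$ | Read off from $\delta_n\to0$, using that of $J$ only |
| Second argument (3.24)–(3.30) for the second algorithm | Not needed |

Weak sequential continuity of $J$ remains an assumption, as in [13]. It is used only to show that the cluster point is unique.
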